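# Deconfounded Scoring Recovers a Sparse DAG under Any Number of Dense Unobserved Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense unobserved confounding is usually treated as a low-rank perturbation, so guarantees for causal discovery require confounders to be few. We show that their number is irrelevant when their loadings are independent draws with a common variance. After the singular values of the data are capped at their median, a linear DAG on $p$ variables with in-degree $k$, signal strength $\Delta$ and equal noise variances is recovered exactly from $O(k\log(ep/k)/\Delta^2)$ samples, provided its unconfounded covariance has large enough effective rank. The confounders may have any strength and distribution, and may outnumber both samples and variables. We also treat deterministic loadings and unequal noise variances, and give a polynomial-time algorithm. Lower bounds show that neither the condition on the loadings nor the one on the effective rank can be removed.

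## 1 Introduction

Hidden common causes, such as batch effects in gene expression studies, can make nearly all measured variables dependent. A standard model for this situation is
$$X=W^\top X+BH+E,$$
where $W$ is the weighted adjacency matrix of a DAG on $p$ observed variables, $H$ collects $q$ confounders, $B$ is a dense loading matrix and $E$ is noise.

Bellot and van der Schaar [1] take $B$ to be a dense random matrix, with Gaussian entries as their leading example. They cap the singular values of the $n\times p$ data matrix and minimize an $\ell_1$-penalized least squares score. Their main theorem requires regularity conditions, a unique minimum-trace DAG and $n\gtrsim s\log p$, where $s$ is the total number of edges. It concludes that the estimate *contains* that DAG. False edges are not excluded, and for a connected graph the sample size must exceed $p$.

Their analysis also assumes $q\ll p$ and views confounding as a few large principal components. Once $q\ge n$, confounding can dominate every principal component. We show that the same adjustment still works, for a different reason.

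### 1.1 Contributions

1. We prove that on sparse vectors the adjusted data have the covariance of an unconfounded model with the same $W$, up to a small relative error, for every $q$ (Lemma 2).
2. We strengthen containment to exact recovery and replace $s$ by the in-degree $k$ (Theorem 1). The minimum-trace setting is covered by Theorem 2, and polynomial time by Proposition 1. We keep the adjustment of [1] but change the rule that selects the graph.
3. We prove lower bounds (Theorem 3). The sample size is optimal at failure probability $p^{-k}$. For fixed in-degree and fixed small signal strength, we determine the exponent of the minimax error up to constants.

### 1.2 Related work

Frot et al. [2] remove a low-rank component and estimate a Markov equivalence class. Agrawal et al. [3] use principal components in nonlinear models. The closest exact recovery theorem is that of Yu and Honorio [4], which treats deterministic loadings under incoherence conditions and needs $n\gtrsim\max\{s\log p,\ qp\}$. We know of no earlier guarantee for the linear Gaussian model with dense confounding in which both $p$ and $q$ exceed $n$.

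The adjustment is the trim transform of Ćevid et al. [5]. It is related to the projection estimator of Shah et al. [6], which is unchanged by invertible mixing of the samples. That random loadings turn confounding into dependence between samples is familiar from mixed models [7]. Li et al. [8] decorrelate dependent samples before learning a DAG, with guarantees for a known sparse network among the samples and a known causal order. We need neither.

Without confounding, minimum-trace recovery is studied in [9]. For equal variances, we borrow the ordering principle of Chen et al. [10], for which Gao et al. [11] obtained the rate $k\log(p/k)$.

## 2 Problem formulation

We allow both random and deterministic loadings. The data matrix $\mathbf X\in\mathbb R^{n\times p}$ satisfies
$$\mathbf X=\mathbf XW+\mathbf HB^\top+\mathbf H_0B_0^\top+\mathbf E. \tag{1}$$
The DAG $G$ has an edge $i\to j$ when $W_{ij}\ne0$. It belongs to the set $\mathbb D_k$ of DAGs with in-degree at most $k$, where $1\le k<p$. We write $\mathrm{Pa}(j)$ for parents in $G$ and $\mathrm{Pa}'(j)$ for parents in a candidate $G'$.

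**Assumption 1.** (Independent loadings.) *The entries of $B\in\mathbb R^{p\times q}$ and $\mathbf E$ are mutually independent and centred, with $\mathrm{Var}(B_{jl})=1$ and $\mathrm{Var}(\mathbf E_{ij})=\sigma_j^2>0$. The standardized entries have sub-Gaussian norm at most $K$. The matrices $\mathbf H\in\mathbb R^{n\times q}$, $\mathbf H_0\in\mathbb R^{n\times q_0}$ and $B_0\in\mathbb R^{p\times q_0}$ are arbitrary and deterministic.*

Probabilities refer to $(B,\mathbf E)$. Random confounders independent of $(B,\mathbf E)$ are covered by conditioning, and their strengths are absorbed in $\mathbf H$. The leading example of [1] has $q_0=0$. Positive constants $c,C$ depend only on $K$, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.1 The challenge of high dimensions

Let $T=(I-W)^{-1}$. For positive diagonal $D$, the unconfounded model with noise covariance $D$ has covariance $\Sigma_D=T^\top DT$. Write $\Sigma=\Sigma_I$. For $j\notin S$, define the residual variances
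$$v_j^D(S)=\min_{\mathrm{supp}(w)\subseteq S}(e_j-w)^\top\Sigma_D(e_j-w),\qquad v_j=v_j^I .$$
Let $w_j$ be column $j$ of $W$. The noise of $j$ is uncorrelated with its non-descendants, so for a set $S$ of non-descendants,
$$v_j^D(S)=D_{jj}+\min_{\mathrm{supp}(w)\subseteq S}(w_j-w)^\top\Sigma_D(w_j-w). \tag{2}$$

**Assumption 2.** (Signal strength $\Delta\in(0,1]$.) *For every $j$ and every set $S$ of at most $k$ non-descendants of $j$ that omits a parent of $j$, we have $v_j(S)\ge1+\Delta$.*

By (2), this holds with $\Delta=\min\{1,\phi\,\tau(W)^2\}$, where $\tau(W)$ is the smallest nonzero $|W_{ij}|$ and $\phi$ is the smallest $2k$-sparse eigenvalue of $\Sigma$.

We measure dimension by the effective rank
$$r=\mathrm{tr}(\Sigma)/\|\Sigma\|.$$
Since $\Sigma_{jj}\ge1$, we have $r\ge p/\|\Sigma\|$. Our results need $r$ to be large compared with $n$. For bounded $\|\Sigma\|$ this is the regime $p\gg n$ of [1], but $\|\Sigma\|$ may also grow almost linearly in $p$.

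### 2.2 The challenge of general confounders

For a positive semidefinite $n\times n$ matrix $\Psi$, let $\mathrm{med}(\Psi)$ be its $\lceil n/2\rceil$-th largest eigenvalue. We measure the heterogeneity of the noise by
$$\rho=\frac{\sigma_{\max}^2-\sigma_{\min}^2}{\sigma_{\min}^2+\mathrm{med}(\mathbf H\mathbf H^\top)},\qquad \kappa=1+\rho .$$
Equal variances give $\rho=0$ for every $\mathbf H$.

Deterministic loadings must be spread out. Let $\Pi$ be the orthogonal projection onto the column space of $T^\top B_0$, and set
$$\mu_m=\max_{0<\|u\|_0\le m}\frac{\mathrm{tr}(\Sigma)\,\|\Pi u\|^2}{u^\top\Sigma u}.$$
This vanishes when $q_0=0$. To compare with [1], suppose their denseness condition $\sigma_{\min}(B_0)\ge K_0\sqrt p$ holds and the eigenvalues of $\Sigma$ lie in $[1/\alpha,\alpha]$. The inequality $\|\Pi u\|\le\|B_0^\top Tu\|/\sigma_{\min}(T^\top B_0)$ then gives
$$\mu_m\le \alpha^3K_0^{-2}\,m\,\max_j\|B_0^\top Te_j\|^2 .$$
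This is $O(m)$ when standardized confounders contribute bounded variance to each variable.

## 3 Adjusted scoring with many confounders

### 3.1 The symmetry of random confounding

Suppose for a moment that $q_0=0$ and $\sigma_j=\sigma$. The columns of $\mathbf HB^\top+\mathbf E$ are then independent with the same covariance $\mathbf H\mathbf H^\top+\sigma^2I$. Whatever $q$ is, the nuisance is a single $n\times n$ matrix. When $r\gg n$, the Gram matrix $\mathbf X\mathbf X^\top$ estimates it up to scale, so the adjustment can equalize the confounding across samples without removing it. What remains acts as ordinary noise.

### 3.2 Adjusting for confounding

Let $g(x)=1/\max\{1,x\}$ and $Q(\Psi)=g(\Psi/\mathrm{med}(\Psi))$. The adjusted data of [1, 5] are
$$\tilde{\mathbf X}=Q(\mathbf X\mathbf X^\top)^{1/2}\,\mathbf X,$$
that is, $\mathbf X$ with its singular values capped at their median. (Set $\tilde{\mathbf X}=0$ if the median is zero.) Since $\mathbf H$ is arbitrary, we need a perturbation bound for $Q$ that involves no eigengap or condition number.

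**Lemma 1.** (Stability of the adjustment.) *Let $\Psi,\Psi_0\succeq0$, $\lambda_0=\mathrm{med}(\Psi_0)>0$ and $0<\eta\le1/4$. If $\pm(\Psi-\Psi_0)\preceq\eta(\Psi_0+\lambda_0I)$, then*
$$\pm\big(Q(\Psi)-Q(\Psi_0)\big)\preceq C\eta\log(1/\eta)\,Q(\Psi_0).$$

**Lemma 2.** (Effect of the adjustment.) *Suppose Assumption 1 holds, $4q_0\le n$, $0<\varepsilon\le1/2$, $1\le m\le p$ and*
$$\frac{C\kappa^2\big(m\log(ep/m)+\mu_m\big)}{\varepsilon^2}\le n\le\frac{c\,\varepsilon^2r}{\kappa^2\log^2(e/\varepsilon)}.$$
*There are deterministic $a\ge0$ and $b>0$ such that the numbers $d_j=a+b\sigma_j^2$ satisfy*
$$d_{\max}\le(1+8\rho)d_{\min},\qquad a\le4(q/n)d_{\max}.$$
*Moreover, with $D=\mathrm{diag}(d_j)$ and with probability at least $1-e^{-c\varepsilon^2n/\kappa^2}$,*
$$(1-\varepsilon)\,u^\top\Sigma_Du\le\|\tilde{\mathbf X}u\|^2/n\le(1+\varepsilon)\,u^\top\Sigma_Du\quad\text{whenever }\|u\|_0\le m. \tag{3}$$

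*Proof.* Both lemmas are proved in the Appendix.

Thus random confounding leaves $W$ intact and moves the noise variances towards equality.

### 3.3 An adjusted score function

We score a graph by its worst regression. Define
$$\hat v_j(S)=\min_{\mathrm{supp}(w)\subseteq S}\frac1n\|\tilde{\mathbf X}(e_j-w)\|^2,\qquad \mathcal S(G')=\max_j\hat v_j(\mathrm{Pa}'(j)),$$
and let $\mathcal S_*=\min_{G'\in\mathbb D_k}\mathcal S(G')$. The estimator is a graph with the fewest edges among those of nearly optimal score:
$$\widehat G\in\arg\min\big\{|G'|:\ G'\in\mathbb D_k,\ \mathcal S(G')\le(1+\Delta/4)\,\mathcal S_*\big\}. \tag{4}$$
It uses only $k$ and $\Delta$. Its population justification is a form of the ordering principle of [10].

**Lemma 3.** *Under Assumption 2, if $G'\in\mathbb D_k$ and $v_j(\mathrm{Pa}'(j))<1+\Delta$ for all $j$, then $G\subseteq G'$.*

*Proof.* Otherwise, let $j$ be the first node in a topological order of $G'$ with $\mathrm{Pa}(j)\not\subseteq\mathrm{Pa}'(j)$. The set of earlier nodes is closed under taking parents in $G$ and excludes $j$, so it contains no descendant of $j$. It does contain $\mathrm{Pa}'(j)$, which contradicts Assumption 2. ∎

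### 3.4 Guarantees on recovery of $G$

**Theorem 1.** (Exact recovery.) *Suppose Assumptions 1 and 2 hold, $\rho\le\Delta/128$, $4q_0\le n$ and*
$$\frac{C\big(k\log(ep/k)+\mu_{k+1}\big)}{\Delta^2}\le n\le\frac{c\,\Delta^2r}{\log^2(e/\Delta)}. \tag{5}$$
*Then $\widehat G=G$ with probability at least $1-e^{-c\Delta^2n}$.*

*Proof.* See the Appendix.

The number $q$ does not appear. With equal noise variances the result is uniform over all $\mathbf H$, and the upper bound on $n$ can be met by discarding rows.

Many confounders can even help. If $\mathbf H$ is standard Gaussian and $q\ge n$, then $\mathrm{med}(\mathbf H\mathbf H^\top)\ge cn$ with high probability. The condition on $\rho$ then holds for *any* noise variances below $c\Delta n$. In this regime the common variance of the loadings orients the edges.

For general $\rho$ we use minimum-trace identification, as in [1, 9]. Define the loss and the margin per missing edge by
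$$\mathcal L_D(G')=\sum_jv_j^D(\mathrm{Pa}'(j)),\qquad \gamma(D)=\min_{G'\in\mathbb D_k,\ G'\not\supseteq G}\frac{\mathcal L_D(G')-\mathrm{tr}D}{\|D\|\,|G\setminus G'|}.$$
Let $D_\sigma=\mathrm{diag}(\sigma_j^2)$. If $W$ is the unique minimum-trace DAG of $\Sigma_{D_\sigma}$, then $\gamma(D_\sigma)>0$. The Appendix shows that $\gamma(I)>0$ always.

**Theorem 2.** (Unequal variances.) *Suppose Assumption 1 holds and $4q_0\le n$. Let $\gamma\in(0,1]$ satisfy one of the following:*

- *$\gamma\le\min\{\gamma(D_\sigma),\gamma(I)\}$;*
- *$\gamma\le\gamma(D_\sigma)/2$ and $q\le n/8$.*

*If (5) holds with $\gamma/\kappa^2$ in place of $\Delta$, then with probability at least $1-e^{-c\gamma^2n/\kappa^4}$, $G$ is the unique minimizer over $\mathbb D_k$ of*
$$\sum_j\hat v_j(\mathrm{Pa}'(j))+\frac{\gamma\,\mathcal S_*}{4}\,|G'| .$$

*Proof.* See the Appendix.

### 3.5 Limits on recovery

Fix an integer $r_0\ge1$ with $p\ge2r_0+3$. Let $\mathcal P$ be the class of models (1) satisfying Assumptions 1 and 2 with Gaussian $B$ and $\mathbf E$, a common unknown noise variance, $q=n$, $q_0=0$ and $r\ge r_0$.

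**Theorem 3.** (Lower bounds.) *The following hold for every $n$ and every estimator of $G$.*

*(a) Its worst-case error probability over $\mathcal P$ is at least $\frac14e^{-\Delta^2n/2}$.*

*(b) If $k\ge2$ and $\Delta\le1/(5k)$, this probability is also at least $\frac14e^{-\Delta^2(r_0+1)}$, however large $n$ is.*

*(c) Let $n\le q_0\le p$ and $\mathbf H=0$, and let $\mathbf H_0$ and $\mathbf E$ be independent standard Gaussian matrices. Fix any two weighted DAGs with different graphs. The worst-case error probability over these two DAGs and all $B_0$ with $\sigma_{\min}(B_0)\ge\sqrt p$ is at least $1/2$.*

*Proof.* See the Appendix.

By (a), failure probability $p^{-k}$ requires $n\gtrsim k\log p/\Delta^2$, which Theorem 1 attains when $r_0$ is large enough. For fixed $k\ge2$ and $\Delta\le1/(5k)$, Theorem 1 applied to a subset of the rows combines with (a) and (b) to give
$$\inf_{\widehat G}\ \sup_{\mathcal P}\ \mathbb P(\widehat G\ne G)=\exp\big(-\Theta(\min\{n,r_0\})\big)$$
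whenever $\min\{n,r_0\}$ exceeds a large multiple of $\log p$. Part (c) shows that a singular value condition on the loadings cannot by itself give a sample size free of the number of confounders.

### 3.6 A practical algorithm

A greedy search can replace (4). Start with $U=\emptyset$ and repeat the following until $U$ contains every node.

1. For each $j\notin U$, start from $S_j=\emptyset$. Repeatedly add the element of $U\setminus S_j$ that most reduces $\hat v_j(S_j)$, stopping after $L$ additions or when $S_j=U$.
2. Choose $j\notin U$ with the smallest $\hat v_j(S_j)$ and add it to $U$.
3. Declare $i\in S_j$ a parent of $j$ if $\hat v_j(S_j\setminus\{i\})>(1+\Delta/4)\,\hat v_j(S_j)$.

The number of arithmetic operations is polynomial in $n$ and $p$, with an exponent independent of $k$.

**Proposition 1.** *Given $\nu,\phi>0$, put*
$$\Delta=\min\{1,\phi\,\tau(W)^2\},\quad L=\Big\lceil\frac{2\nu k}{\phi}\log\frac{32\nu}{\Delta}\Big\rceil,\quad m=\min\{p,L+k\}.$$
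*Suppose $\max_j\Sigma_{jj}\le\nu$ and $u^\top\Sigma u\ge\phi\|u\|^2$ whenever $\|u\|_0\le m$. Assume the conditions of Theorem 1, with $m\log(ep/m)+\mu_m$ in place of $k\log(ep/k)+\mu_{k+1}$. Then the algorithm returns $G$ with probability at least $1-e^{-c\Delta^2n}$.*

*Proof.* See the Appendix.

## 4 Conclusions

With independent loadings and large effective rank, any number of dense confounders can be tolerated at the order of sample size needed without them. Some limitations remain. The random loadings must share a variance across variables, and the estimators need a lower bound on the signal strength. We make no claim about the $\ell_1$ minimizer of [1] itself. Finally, Theorem 3(b) uses large edge weights, and we have not shown that the dependence on $\Delta$ in the effective rank condition is sharp.

# Appendix

Sections A.1 and A.2 analyse the adjustment, A.3 and A.4 prove the recovery guarantees, A.5 proves the lower bounds, and A.6 treats the algorithm.

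## A Proofs

We use four standard facts, the first three from [12] and the last from [13]. In (F1) and (F2), $z$ has independent centred coordinates of sub-Gaussian norm at most $\alpha$.

- **(F1)** (Hanson–Wright.) $\mathbb P(|z^\top Az-\mathbb Ez^\top Az|>y)\le2\exp\big(-c\min\{y^2/(\alpha^4\|A\|_F^2),\ y/(\alpha^2\|A\|)\}\big)$.
- **(F2)** $x^\top z$ has sub-Gaussian norm at most $C\alpha\|x\|$, and $\mathbb P(|x^\top z|>y)\le2\exp(-cy^2/(\alpha^2\|x\|^2))$.
- **(F3)** There is a set $\mathcal N$ of at most $9^d$ unit vectors in $\mathbb R^d$ such that $\|A\|\le2\max_{x\in\mathcal N}|x^\top Ax|$ for every symmetric $A$.
- **(F4)** The two error probabilities of any test between $P_0$ and $P_1$ sum to at least $\frac12e^{-\mathrm{KL}(P_0\|P_1)}$.

### A.1 Proof of Lemma 1

We reduce the claim to a commutator estimate, and prove that estimate by the classical Fourier method for functions of operators (see [14]).

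Since $Q$ is scale invariant, assume $\lambda_0=1$. The hypothesis reads
$$(1-\eta)(I+\Psi_0)\preceq I+\Psi\preceq(1+\eta)(I+\Psi_0).$$
By monotonicity of eigenvalues, $\lambda=\mathrm{med}(\Psi)$ satisfies $|\lambda-1|\le2\eta$. Put $Y=(I+\Psi/\lambda)^{-1}$ and $Y_0=(I+\Psi_0)^{-1}$. The matrix $Y$ lies between $\min\{1,\lambda\}$ and $\max\{1,\lambda\}$ times $(I+\Psi)^{-1}$, so
$$(1-4\eta)Y_0\preceq Y\preceq(1+4\eta)Y_0 .$$
Let $N=Y_0^{-1/2}Y^{1/2}$. Then $\|NN^\top-I\|\le4\eta$ and $\|N\|\le\sqrt2$. The identity $NY=NN^\top Y_0N$ gives
$$\|NY-Y_0N\|\le6\eta .$$
For real $\theta$,
$$Ne^{i\theta Y}-e^{i\theta Y_0}N=i\int_0^\theta e^{i(\theta-x)Y_0}(NY-Y_0N)e^{ixY}\,dx,$$
so the left side has norm at most $\min\{3,\ 6\eta|\theta|\}$.

Define $f(y)=1/\max\{y,1-y\}$ on $[0,1]$. Then $g(x)=yf(y)$ for $y=1/(1+x)$, so $Q(\Psi)=Yf(Y)$ and $Q(\Psi_0)=Y_0f(Y_0)$. The periodic extension of $f$ is continuous and piecewise $C^2$, so its Fourier coefficients are $O(l^{-2})$. Summing the Fourier series,
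$$\|Nf(Y)-f(Y_0)N\|\le C\sum_{l\ge1}\frac{\min\{1,\eta l\}}{l^2}\le C\eta\log(1/\eta).$$
Therefore
$$Y_0^{-1/2}\big(Q(\Psi)-Q(\Psi_0)\big)Y_0^{-1/2}=\big(Nf(Y)-f(Y_0)N\big)N^\top+f(Y_0)(NN^\top-I)$$
has norm at most $C\eta\log(1/\eta)$. Since $f\ge1$, we have $Y_0\preceq Q(\Psi_0)$, and the claim follows. ∎

### A.2 Proof of Lemma 2

Write $\mathbf X=\Xi T+M$, where $\Xi=\mathbf HB^\top+\mathbf E$ and $M=\mathbf H_0B_0^\top T$. The columns of $\Xi$ are independent, with covariances $\Gamma_j=\mathbf H\mathbf H^\top+\sigma_j^2I$. Let $t=\mathrm{tr}\,\Sigma$, and let $\bar\sigma^2=\sum_j(TT^\top)_{jj}\sigma_j^2/t$, a weighted average of the noise variances. Define
$$\Psi=\mathbf X\mathbf X^\top/t,\qquad\Psi_0=\mathbb E\Psi=\mathbf H\mathbf H^\top+\bar\sigma^2I+MM^\top/t,$$
$$\lambda_0=\mathrm{med}(\Psi_0),\qquad R=\Psi_0+\lambda_0I,\qquad Q_0=Q(\Psi_0),\qquad s_0=\sigma_{\min}^2+\mathrm{med}(\mathbf H\mathbf H^\top).$$
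Monotonicity of eigenvalues and the definition of $\rho$ give
$$\lambda_0\ge s_0+\bar\sigma^2-\sigma_{\min}^2\ge s_0,\qquad\Gamma_j\preceq\Psi_0+\rho\lambda_0I\preceq\kappa R. \tag{6}$$
The definition of $g$ gives
$$\lambda_0R^{-1}\preceq Q_0\preceq I,\qquad Q_0^{1/2}\Psi_0Q_0^{1/2}\preceq\lambda_0I,\qquad\mathrm{tr}(Q_0\Psi_0)\ge n\lambda_0/2. \tag{7}$$

**First step: the adjustment is nearly deterministic.** Let $\eta=c_1\varepsilon/\log(e/\varepsilon)$, with $c_1$ small enough that $\eta\le1/4$ and the factor in Lemma 1 is at most $\varepsilon/4$.

Fix $x$ with $x^\top Rx=1$ and let $z=\Xi^\top x$. By (F2) and (6), $z$ has independent centred coordinates of sub-Gaussian norm at most $C\sqrt\kappa$. We have
$$t\,x^\top(\Psi-\Psi_0)x=\big(z^\top TT^\top z-\mathbb Ez^\top TT^\top z\big)+2z^\top TM^\top x .$$
Here $\|TT^\top\|=t/r$ and $\|TT^\top\|_F^2\le t^2/r$. Also $\|M^\top x\|^2\le t$, so $\|TM^\top x\|^2\le t^2/r$. By (F1) and (F2),
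$$\mathbb P\big(|x^\top(\Psi-\Psi_0)x|>\eta/2\big)\le4e^{-c\eta^2r/\kappa^2}.$$
Apply (F3) to $R^{-1/2}(\Psi-\Psi_0)R^{-1/2}$. By the upper bound on $n$, we get $\pm(\Psi-\Psi_0)\preceq\eta R$ outside an event of probability at most $4e^{-n}$. Lemma 1 then gives, for all $u$,
$$(1-\varepsilon/4)\|Q_0^{1/2}\mathbf Xu\|^2\le\|\tilde{\mathbf X}u\|^2\le(1+\varepsilon/4)\|Q_0^{1/2}\mathbf Xu\|^2. \tag{8}$$

**Second step: the effective variances.** Set $a=\mathrm{tr}(Q_0\mathbf H\mathbf H^\top)/n$ and $b=\mathrm{tr}(Q_0)/n\in(0,1]$, so that $d_j=\mathrm{tr}(Q_0\Gamma_j)/n$.

By (7), any $0\preceq P\preceq\Psi_0$ satisfies $\mathrm{tr}(Q_0P)\le\lambda_0\,\mathrm{rank}(P)$. Taking $P=MM^\top/t$ gives
$$d_{\max}\ge a+b\bar\sigma^2\ge(1/2-q_0/n)\lambda_0\ge\lambda_0/4.$$
Taking $P=\mathbf H\mathbf H^\top$ gives $a\le q\lambda_0/n\le4(q/n)d_{\max}$.

To bound $d_{\min}$, let $\Gamma=\mathbf H\mathbf H^\top+\sigma_{\min}^2I$. Intersect the span of its top $\lceil n/2\rceil$ eigenvectors with $\ker M^\top$. This subspace has dimension at least $n/4$. On it $x^\top\Gamma x\ge s_0\|x\|^2$, and hence by (6),
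$$x^\top Rx=x^\top\Gamma x+(\bar\sigma^2-\sigma_{\min}^2+\lambda_0)\|x\|^2\le(2\lambda_0/s_0)\,x^\top\Gamma x .$$
By Courant–Fischer, at least $n/4$ eigenvalues of $R^{-1/2}\Gamma R^{-1/2}$ are at least $s_0/(2\lambda_0)$. Thus (7) yields $d_{\min}\ge\lambda_0\,\mathrm{tr}(R^{-1}\Gamma)/n\ge s_0/8$. It follows that
$$d_{\max}-d_{\min}=b\rho s_0\le8\rho\,d_{\min},\qquad\lambda_0\le4d_{\max}\le32\kappa\,d_{\min}. \tag{9}$$

**Third step: sparse directions.** Fix $u$ with $u^\top\Sigma_Du=1$ and put $y=Tu$. Then $\|y\|^2=u^\top\Sigma u\le1/d_{\min}$. Let $\zeta$ list the standardized entries of $B$ and $\mathbf E$. We can write $Q_0^{1/2}\Xi y=\Lambda\zeta$ for a deterministic matrix $\Lambda$ with
$$\Lambda\Lambda^\top=\sum_jy_j^2\,Q_0^{1/2}\Gamma_jQ_0^{1/2}.$$
This matrix has trace $n$. By (6), (7) and (9), its norm is at most $\kappa\lambda_0\|y\|^2\le32\kappa^2$, so its squared Frobenius norm is at most $32\kappa^2n$. By (F1),
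$$\mathbb P\big(\big|\|\Lambda\zeta\|^2/n-1\big|>\varepsilon/16\big)\le2e^{-c\varepsilon^2n/\kappa^2}.$$
Apply (F3) on each of the at most $(ep/m)^m$ supports of size $m$, in the inner product given by $\Sigma_D$. By the lower bound on $n$, outside an event of probability at most $2e^{-c\varepsilon^2n/\kappa^2}$, every $m$-sparse $u$ with $u^\top\Sigma_Du=1$ satisfies
$$\big|\|Q_0^{1/2}\Xi Tu\|^2/n-1\big|\le\varepsilon/8.$$

For the deterministic part, note that $M=M\Pi$ and that $\|Q_0^{1/2}M\|^2\le t\lambda_0$ by (7). For the same vectors $u$,
$$\|Q_0^{1/2}Mu\|^2\le\lambda_0\mu_m\,u^\top\Sigma u\le32\kappa\mu_m\le(\varepsilon/16)^2n .$$
The triangle inequality gives $\big|\|Q_0^{1/2}\mathbf Xu\|^2/n-1\big|\le\varepsilon/2$, and (8) then gives (3). Since $\varepsilon^2n/\kappa^2\ge C$, the two failure probabilities sum to at most $e^{-c\varepsilon^2n/\kappa^2}$ after decreasing $c$. ∎

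### A.3 Proof of Theorem 1

Apply Lemma 2 with $m=k+1$ and $\varepsilon=\Delta/16$, and write $d=d_{\min}$. Since $8\rho\le\varepsilon$, we have $d\Sigma\preceq\Sigma_D\preceq(1+\varepsilon)d\Sigma$. Minimizing in (3) gives, for $|S|\le m-1$,
$$(1-\varepsilon)\,d\,v_j(S)\le\hat v_j(S)\le(1+\varepsilon)^2d\,v_j(S). \tag{10}$$
Since $\varepsilon\le1/16$,
$$\frac{(1+\varepsilon)^2}{1-\varepsilon}\le1+\frac\Delta4<\frac{(1-\varepsilon)(1+\Delta)}{(1+\varepsilon)^2}. \tag{11}$$

Every DAG has a source $j$, and $v_j(\emptyset)=\Sigma_{jj}\ge1$. Also $v_j(\mathrm{Pa}(j))=1$ for all $j$. Hence
$$(1-\varepsilon)d\le\mathcal S_*\le\mathcal S(G)\le(1+\varepsilon)^2d.$$
By the first inequality in (11), $G$ is feasible in (4). By the second inequality and (10), every feasible $G'$ has $v_j(\mathrm{Pa}'(j))<1+\Delta$ for all $j$. Lemma 3 gives $G\subseteq G'$, so $G$ is the unique feasible graph with the fewest edges. ∎

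### A.4 Proof of Theorem 2

**First step: the margin survives confounding.** Let $W'$ hold the regression coefficients of $G'$ under $\Sigma$. Then $\mathcal L_I(G')=\|T(I-W')\|_F^2$, and $T(I-W')$ has determinant one. The AM–GM inequality gives $\mathcal L_I(G')\ge p$, with equality only if this matrix is orthogonal. In that case every residual variance equals one. Assumption 2 always holds for some $\Delta>0$, so Lemma 3 then gives $G\subseteq G'$. Thus $\gamma(I)>0$.

Apply Lemma 2 with $m=k+1$ and $\varepsilon=\gamma/(256\kappa)$, obtaining $D=aI+bD_\sigma$. Each $v_j^D(S)$ is a minimum of linear functions of $D$, so $\mathcal L_D\ge a\mathcal L_I+b\mathcal L_{D_\sigma}$. Consequently
$$d_{\max}\,\gamma(D)\ge a\,\gamma(I)+b\sigma_{\max}^2\,\gamma(D_\sigma),\qquad d_{\max}=a+b\sigma_{\max}^2.$$
This gives $\gamma(D)\ge\gamma$ in the first case of the theorem. In the second case $a\le d_{\max}/2$, so $\gamma(D)\ge\gamma(D_\sigma)/2\ge\gamma$.

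**Second step: comparison of scores.** Let $\lambda=\gamma\mathcal S_*/4$. As in A.3, $(1-\varepsilon)d_{\min}\le\mathcal S_*\le(1+\varepsilon)d_{\max}$. Together with $d_{\max}\le8\kappa d_{\min}$, this gives
$$\gamma d_{\min}/8\le\lambda\le\gamma d_{\max}/2,\qquad2\varepsilon d_{\max}\le\gamma d_{\min}/16 .$$
Let $G'\ne G$ have $e_-$ missing edges and $e_+$ extra edges. Then $\mathcal L_D(G')-\mathrm{tr}D\ge\gamma d_{\max}e_-$. When $e_-=0$ this follows from (2), because $\mathrm{Pa}'(j)$ then consists of non-descendants of $j$.

At most $e_-+e_+$ nodes have different parent sets in the two graphs, and the terms for all other nodes cancel. By (3), the score of $G'$ exceeds that of $G$ by at least
$$(1-\varepsilon)\gamma d_{\max}e_--2\varepsilon d_{\max}(e_-+e_+)+\lambda(e_+-e_-)\ \ge\ \tfrac14\gamma d_{\max}e_-+\tfrac1{16}\gamma d_{\min}e_+>0 .\qquad∎$$

### A.5 Proof of Theorem 3

**Part (a).** Take $\mathbf H=0$ and unit noise variances. Under hypothesis $h=0$ include the edge $1\to2$, and under $h=1$ include $2\to1$, each with weight $\sqrt\Delta$. The corresponding blocks of $I-W$ are
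$$A_0=\begin{pmatrix}1&-\sqrt\Delta\\0&1\end{pmatrix},\qquad A_1=A_0^\top,$$
and direct multiplication gives
$$\|A_1^{-1}A_0\|_F^2=\|A_0^{-1}A_1\|_F^2=2+\Delta^2. \tag{12}$$
Add $r_0$ disjoint pairs of other nodes, each joined by an edge of a common weight at least one. Choose this weight so large that $\|\Sigma\|$ is attained on each pair. Then $r\ge r_0$. Leave the other $\ell=p-2r_0-2$ nodes isolated.

Both models belong to $\mathcal P$. By (12), their divergence is $\Delta^2/2$ per row, and (F4) gives the claim.

**Part (b).** Make each of the $\ell$ isolated nodes a child of both 1 and 2, and call these nodes leaves. Draw their weights $\Omega\in\mathbb R^{2\times\ell}$ independently and uniformly from $[\theta,2\theta]$, where $\theta\ge1$. Increase the weight on the pairs so that $r\ge r_0$ for all such $\Omega$.

We first check Assumption 2, which is immediate except at a leaf $j$. Suppose $|S|\le k$ and $S$ omits $i\in\{1,2\}$. In the unconfounded Gaussian model with unit noise, the precision of $X_i$ given $X_{3-i}$ and $X_S$ is at most $2+4k\theta^2$. Further conditioning only reduces variance, so (2) gives
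$$v_j(S)-1\ge\frac{\theta^2}{2+4k\theta^2}\ge\frac1{5k}\ge\Delta.$$

Next we choose a prior on the confounders, independent of $\Omega$. Let $U$ be a standard Gaussian $n\times n$ matrix. Let $\sigma^2$ be the least eigenvalue of $(U^\top U)^{-1}$, and put $\mathbf H=((U^\top U)^{-1}-\sigma^2I)^{1/2}$. The resulting models lie in $\mathcal P$ almost surely. Under the prior, $\mathbf X$ has the law of $U^{-1}ZT$, where $Z$ is an independent standard Gaussian $n\times p$ matrix.

We use the identity of Dickey [15]: $U^{-1}Z$ has the law of $Z'V^{-1}$, where $Z'$ and $V$ are independent standard Gaussian matrices of sizes $n\times p$ and $p\times p$. Indeed, the kernel of $[U\ \ {-Z}]$ and the column space of $\binom{Z'}{V}$ are both uniformly distributed $p$-dimensional subspaces of $\mathbb R^{n+p}$. They are spanned by $\binom{U^{-1}Z}{I}$ and $\binom{Z'V^{-1}}{I}$ respectively.

Hence $\mathbf X$ has the law of $Z'Y^{-1}$, where $Y=(I-W)V$. Since $Z'$ is independent of $Y$ and its law does not depend on $h$, it suffices to bound the error of tests that observe $Y$.

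The rows of $Y$ indexed by the pairs are independent of the other rows, and their law does not depend on $h$. The leaf rows form a standard Gaussian matrix $V_\ell\in\mathbb R^{\ell\times p}$. The first two rows are
$$Y_{12}=A_hV_{12}-\Omega V_\ell,$$
where $V_{12}$ denotes the first two rows of $V$.

Condition on $V_\ell$. Let the $2r_0+2$ columns of $O$ be an orthonormal basis of its kernel, and let $V_\ell^+$ be its pseudoinverse. Observing $Y_{12}$ is equivalent to observing
$$Y_{12}O=A_hV_{12}O\qquad\text{and}\qquad Y_{12}V_\ell^+=A_hV_{12}V_\ell^+-\Omega.$$
These two matrices are conditionally independent, because $O^\top V_\ell^+=0$.

The second is a uniform point in a cube of side $\theta$, shifted by an independent matrix whose law does not depend on $\theta$. By dominated convergence, replacing it with $-\Omega$ changes the joint law by $o(1)$ in total variation as $\theta\to\infty$.

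After this replacement, only the first matrix depends on $h$. Its $2r_0+2$ columns are independent $N(0,A_hA_h^\top)$ vectors, so by (12) the divergence is $(r_0+1)\Delta^2$. The worst-case error is at least the average error under either prior. Apply (F4) and let $\theta\to\infty$.

**Part (c).** Under each hypothesis draw $B_0=\theta(I-W)^\top Z$, with $Z$ standard Gaussian of size $p\times q_0$. Since $Z$ has full column rank, $\mathbb P(\sigma_{\min}(B_0)\ge\sqrt p)\to1$ as $\theta\to\infty$. Moreover,
$$\mathbf X/\theta=\mathbf H_0Z^\top+\mathbf ET/\theta .$$
Almost surely $\mathbf H_0$ has rank $n$. Given $\mathbf H_0$, the right side is therefore a centred Gaussian whose covariance tends to a nonsingular limit that does not depend on $W$. So the total variation distance between the two mixtures tends to zero, and the worst-case error is at least $1/2$. ∎

### A.6 Proof of Proposition 1

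Apply Lemma 2 with $\varepsilon=\Delta/16$ and the stated $m$, so that (10) and (11) hold. By (2), if $S$ is a set of at most $L$ non-descendants of $j$, then $v_j(S)=1$ when $S\supseteq\mathrm{Pa}(j)$, and $v_j(S)\ge1+\Delta$ otherwise.

We show by induction that $U$ is closed under taking parents. If it is, then $U$ contains no descendant of a node outside it, and some $j\notin U$ has $P=\mathrm{Pa}(j)\subseteq U$. For this $j$ we follow the usual analysis of forward selection [16].

Let $S$ be the current set and $z$ the residual of $\tilde{\mathbf X}e_j$ on the columns in $S$. Let $\tilde{\mathbf X}\beta$, with $\beta$ supported on $S\cup P$, be the projection of $z$ on the columns in $S\cup P$. Then
$$\delta:=\|\tilde{\mathbf X}\beta\|^2/n=\hat v_j(S)-\hat v_j(S\cup P)\ge\hat v_j(S)-\hat v_j(P).$$
Suppose $\delta>0$. Since $z$ is orthogonal to the columns in $S$,
$$\delta=z^\top\tilde{\mathbf X}\beta/n\le\sqrt k\,\|\beta\|\max_{i\in P\setminus S}|z^\top\tilde{\mathbf X}e_i|/n .$$
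By (3), $\|\beta\|^2\le\delta/((1-\varepsilon)d\phi)$ and $\|\tilde{\mathbf X}e_i\|^2/n\le(1+\varepsilon)^2d\nu$. The best addition therefore reduces $\hat v_j$ by at least
$$\max_{i\in P\setminus S}\frac{(z^\top\tilde{\mathbf X}e_i)^2}{n\|\tilde{\mathbf X}e_i\|^2}\ge\frac{\phi\,\delta}{2\nu k}.$$
So the positive part of $\hat v_j(S)-\hat v_j(P)$ contracts by a factor of at most $1-\phi/(2\nu k)$ at each step. It starts below $2d\nu$, so it is at most $d\varepsilon$ after $L$ steps. It is zero if the search stops at $S=U$.

The node $j'$ chosen in step 2 thus satisfies
$$\hat v_{j'}(S_{j'})\le\big((1+\varepsilon)^2+\varepsilon\big)d<(1-\varepsilon)(1+\Delta)d .$$
By (10), $S_{j'}\supseteq\mathrm{Pa}(j')$, which continues the induction. Removing a non-parent from $S_{j'}$ leaves $v_{j'}$ equal to one, while removing a parent raises it to at least $1+\Delta$. By (10) and (11), step 3 returns exactly $\mathrm{Pa}(j')$. ∎
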